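# On the global convergence of the variable metric proximal point algorithm without safeguards for operators with a Lipschitz inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Qian proved that the variable metric proximal point algorithm with matrix secant updating converges super-linearly, assuming among other things that it converges linearly. We ask whether a lower bound on the proximal parameter $\lambda$ makes the algorithm converge with no line search, restart, or test on the matrices. Let $T$ be maximal monotone on $\mathbb R^n$, let $T^{-1}$ be Lipschitz continuous with modulus $\alpha$, and let the resolvent be computed with sufficiently small relative error. If $\lambda\ge2\alpha$, the BFGS iterates converge R-linearly from every starting point and every symmetric positive definite initial matrix. Neither differentiability nor symmetry of $T$ is needed. The statement fails for $\lambda\le\sqrt3\,\alpha$. For a non-symmetric rank-one update with exact resolvents, we obtain the convergence factor $2\alpha/\lambda$ when $\lambda>2\alpha$. For that update, $\lambda>\frac12(\sqrt5-1)\alpha$ suffices in strongly convex minimization. A quadratic growth condition and summable errors make the convergence super-linear, provided in the BFGS case that the derivative of $T^{-1}$ at the origin is symmetric.

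**Key words.** maximal monotone operator – proximal point methods – BFGS update – unit steps – global convergence

## 1. Introduction

In [3,4], Burke and Qian study the variable metric proximal point algorithm (VMPPA) for the inclusion
$$0\in T(z),$$
with $T$ maximal monotone. The method multiplies the classical proximal step by a matrix $H_k$, which in [4] comes from the BFGS or the Broyden formula. Their super-linear convergence theorem for BFGS concerns a symmetric derivative $J=\nabla(T^{-1})(0)$ and has four hypotheses: quadratic growth of $T^{-1}$, summable relative errors, linear convergence of the iterates, and the bound $\lambda>2\|J\|$.

The third hypothesis concerns the output of the algorithm. To secure it for convex programs, Burke and Qian use the line search of Chen and Fukushima [6] and replace $H_k$ by the identity whenever the step strays too far from the classical one. We ask whether a bound like the fourth hypothesis makes these devices unnecessary. *Is there a constant $c$, independent of the dimension, such that the unmodified algorithm converges whenever $T^{-1}$ has Lipschitz modulus $\alpha$ and $\lambda\ge c\alpha$?*

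The global results known to us for nonlinear problems rely on a safeguard. The proximal quasi-Newton methods in [6,11,12] test the decrease of a function. The SuperMann scheme [19] treats nonexpansive operators by testing residuals and falling back on a corrective step. In [15], Rockafellar requires the metrics to settle down. In [9], Jiang and Mokhtari obtain global super-linear rates for smooth strongly monotone equations, using backtracking, an extragradient step, and matrices confined to a prescribed set.

For the unmodified iteration, the results known to us concern either linear equations [7,13] or a neighborhood of a solution at which the mapping is differentiable [2,10,16]. In the second case the secant errors are summable and the matrices stay bounded. The BFGS results also assume a symmetric derivative. When $T^{-1}$ is only Lipschitz continuous, the secant errors need not tend to zero, and these arguments give no bound on the matrices.

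We show that $c=2$ works for BFGS (Theorem 1) and that $c=\sqrt3$ does not (Example 1). The theorem covers mini-max problems, although the BFGS matrices are symmetric. We also treat a non-symmetric rank-one update (Theorem 2). For this update, $\lambda$ need only dominate the nonlinear part of $T^{-1}$, and super-linear convergence does not require $J$ to be symmetric. Both proofs allow the matrices to deteriorate. They show that the product of the residual and a measure of this deterioration contracts at every step.

The modulus $\alpha$ is a Lipschitz constant between pairs of points, so it may exceed $\|J\|$. Our error criterion is also stricter than that of [4]. We do not determine the exact threshold between $\sqrt3$ and $2$, and we make no claim about Broyden's formula.

Section 2 states the algorithm, and Sect. 3 contains the two convergence theorems. Section 4 improves the threshold for convex programs and gives the examples.

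We use the Euclidean norm $\|\cdot\|$ and write $\mathbb B$ for its closed unit ball. A matrix $H$, not necessarily symmetric, is *positive definite* if $H_s=\frac12(H+H^T)$ is positive definite, and *monotone* if $H_s$ is positive semi-definite. A positive definite $H$ defines the mutually dual norms
$$|x|_H=(x^THx)^{1/2},\qquad |x|_H^*=(x^TH_s^{-1}x)^{1/2}.$$

## 2. The variable metric proximal point algorithm

Fix $\lambda>0$, and set $P=(I+\lambda T)^{-1}$ and $D=P-I$.

**The algorithm without safeguards:** Choose $z^0\in\mathbb R^n$ and a positive definite $H_0$. For $k\ge0$, set
$$z^{k+1}=z^k+H_kw^k,\qquad w^k\approx D(z^k),$$
and obtain $H_{k+1}$ from $H_k$ and the vectors
$$s^k=z^{k+1}-z^k,\qquad y^k=w^k-w^{k+1}.$$

The approximations are required to satisfy
$$(\mathcal L^*)\qquad \|w^k-D(z^k)\|\le\delta_k\min\{\|w^k\|,\|s^{k-1}\|,\|s^k\|\},$$
where the term $\|s^{-1}\|$ is omitted.

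*Remark.* The criterion in [4] has only $\|w^k\|$ on the right. The other two terms are available once a tentative $w^k$ has been computed, and they keep the error in $y^k$ small relative to $s^k$. If $w^k=0$, then $z^k$ is a solution. We therefore assume $w^k\neq0$ throughout.

**Proposition 1** [14, Proposition 1]. *The mapping $D$ is nonexpansive, its zeros are those of $T$, and $P(z)\in T^{-1}(-D(z)/\lambda)$ for every $z$.*

## 3. Matrix secant updating

### 3.1. The updates and the convergence results

We omit the index $k$ and write $H_+$ for $H_{k+1}$. Both formulas are used when $y^Ts>0$. For definiteness, set $H_+=H$ otherwise. The proofs show that this case never occurs under our hypotheses.

**Symmetric updating with BFGS:** Start from a symmetric positive definite $H_0$ and set
$$H_+=\Big(I-\frac{sy^T}{y^Ts}\Big)H\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}{y^Ts}.\tag{1}$$

**Non-symmetric updating with a rank-one formula:** Start from any positive definite $H_0$ and set
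$$H_+=H+\frac{(s-Hy)(s+H^Ty)^T}{y^Ts+y^THy}.\tag{2}$$

Formula (2) belongs to Huang's family [8]. We claim no novelty for the formula, and we verify the properties of it that we use.

The hypotheses are as follows.

**(A1)** There are $\tau\in(0,\infty]$, $\alpha>0$, a monotone matrix $A$, and a monotone mapping $\Psi:\tau\mathbb B\to\mathbb R^n$ with Lipschitz modulus $\alpha$ such that
$$T^{-1}(v)=\{Av+\Psi(v)\}\quad\text{for all }v\in\tau\mathbb B.$$
We write $\bar z=\Psi(0)$ for the solution and set $\eta=\alpha/\lambda$.

**(A2)** Criterion $(\mathcal L^*)$ holds with $\delta_k\le\delta$ for all $k$.

**(A3)** There is a matrix $J$ with $T^{-1}(v)=\bar z+Jv+O(\|v\|^2)$ as $v\to0$, and $\sum_k\delta_k<\infty$.

With $A=0$, hypothesis (A1) says that $T^{-1}$ is single-valued and Lipschitz continuous on $\tau\mathbb B$. The first part of (A3) is the quadratic growth condition of [4].

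**Theorem 1 (Symmetric updating).** *There is an absolute constant $\delta>0$, and for each symmetric positive definite $H_0$ a constant $C$ depending only on $H_0$, with the following property. Suppose that (A1) holds with $A=0$, that (A2) holds, and that $\lambda\ge2\alpha$. If $C\|z^0-\bar z\|\le\lambda\tau$ and the update (1) is used, then*

*(i) $\|z^k-\bar z\|\le C\,(0.995)^k\|z^0-\bar z\|$ for all $k$, and*

*(ii) if (A3) holds with $J$ symmetric, then $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded and $z^k\to\bar z$ Q-super-linearly.*

**Theorem 2 (Non-symmetric updating).** *Suppose that (A1) holds and $\lambda>2\alpha$. Let $2\alpha/\lambda<\rho<1$, and let $H_0$ be positive definite. There are $\delta>0$ and $C$, depending only on $H_0$, $A/\lambda$, $\eta$ and $\rho$, with the following property. If (A2) holds, $C\|z^0-\bar z\|\le\lambda\tau$, and the update (2) is used, then*

*(i) $\|z^k-\bar z\|\le C\rho^k\|z^0-\bar z\|$ for all $k$, and*

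*(ii) if (A3) holds, then $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded and $z^k\to\bar z$ Q-super-linearly.*

*If $w^k=D(z^k)$ for all $k$, one may take $\rho=2\alpha/\lambda$.*

*Remarks.* 1. When $\tau=\infty$, the starting point is arbitrary. When $\tau<\infty$, Theorem 1 still applies to any given $z^0$ once $\lambda\ge\max\{2\alpha,C\|z^0-\bar z\|/\tau\}$.

2. The factor $0.995$ is not optimal. However, Example 1 shows that at $\lambda=2\alpha$ no factor below $2/\sqrt5\approx0.894$ is possible.

3. Theorem 2 places no restriction on $\|A\|$.

### 3.2. Convergence proofs

The first lemma does not depend on the update. Write $\hat y^k=D(z^k)-D(z^{k+1})$.

**Lemma 1.** *Assume (A1) and $(\mathcal L^*)$, and suppose that $D(z^k),D(z^{k+1})\in\lambda\tau\mathbb B$. Then*
$$s^k=(I+A/\lambda)\hat y^k+p,\qquad p^T\hat y^k\ge0,\qquad\|p\|\le\eta\|\hat y^k\|\tag{3}$$
*for some vector $p$, and $\|y^k-\hat y^k\|\le(\delta_k+\delta_{k+1})\|s^k\|$.*

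*Proof.* Put $v^j=-D(z^j)/\lambda$ for $j=k,k+1$. By Proposition 1, $z^j=\lambda v^j+Av^j+\Psi(v^j)$. Since $\hat y^k=\lambda(v^{k+1}-v^k)$, relation (3) holds with $p=\Psi(v^{k+1})-\Psi(v^k)$. The last claim follows from $(\mathcal L^*)$ at $k$ and $k+1$. $\square$

The BFGS analysis reduces to an inequality for complex numbers. On $Q=\{\zeta:\operatorname{Re}\zeta>0,\ \operatorname{Im}\zeta\ge0\}$, define
$$W(\zeta)=\Big(\frac{|\zeta|^2}{\operatorname{Re}\zeta}\Big)^{7/2}\exp\Big(\frac5{2\operatorname{Re}\zeta}\Big),\qquad
\Theta(\zeta)=\frac{W(\zeta)}{|\zeta|^2}\,\sup_{\xi\in Q}\frac{|\xi-\bar\zeta|^2}{W(\xi)}.$$

**Lemma 2.** *The function $\Theta$ is finite and continuous on $Q$, and $\Theta<0.983$ on the set*
$$K=\{\zeta\in Q:\operatorname{Re}\zeta\ge1,\ |\zeta-1|\le\tfrac12\}.$$

*Proof.* We first show that the worst point of $K$ is $\zeta_0=1+i/2$. Let $\zeta=1+a+ib\in K$ and $\xi=x+iv\in Q$. Since $a^2+b^2\le\frac14$ and $|\xi-\bar\zeta_0|^2\ge(1-x)^2+\frac14\ge1-x$, we have
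$$|\xi-\bar\zeta|^2\le|\xi-\bar\zeta_0|^2+2a(1-x)\le(1+2a)|\xi-\bar\zeta_0|^2.$$
Also $|\zeta|^2\le\frac54+2a$, so
$$(1+2a)\frac{W(\zeta)}{|\zeta|^2}\le\chi(a):=(1+2a)\big(\tfrac54+2a\big)^{5/2}(1+a)^{-7/2}e^{5/(2+2a)}.$$
Here $\chi(0)=W(\zeta_0)/|\zeta_0|^2$, and for $a\ge0$,
$$(1+a)\frac{\chi'(a)}{\chi(a)}=\frac1{1+2a}+\frac{3/2}{1+8a/5}-\frac{5/2}{1+a}\le0.$$
Hence $\Theta(\zeta)\le\Theta(\zeta_0)$.

Now write $\xi=(1+i\nu)/t$ with $t>0$ and $\nu\ge0$. Then
$$\Theta(\zeta_0)=\big(\tfrac54\big)^{5/2}\sup_{t,\nu}\ t^{3/2}e^{5(1-t)/2}\ \frac{(1-t)^2+(\nu+t/2)^2}{(1+\nu^2)^{7/2}}.$$
Because $(1+\nu^2)^{7/2}\ge1+\frac72\nu^2$, the last fraction is at most $m(t)^2$, where $m(t)$ is the spectral norm of
$$\begin{pmatrix}1-t&0\\ t/2&\sqrt{2/7}\end{pmatrix}.$$
Since $\frac9{16}(\frac54)^{5/2}<0.983$, it suffices to prove
$$m(t)\le\phi(t):=\tfrac34\,t^{-3/4}e^{5(t-1)/4}\qquad(t>0).\tag{4}$$

The function $m$ is convex, has Lipschitz modulus $\sqrt5/2$, and satisfies
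$$m(t)^2=\tfrac12\Big(E+\sqrt{E^2-\tfrac87(1-t)^2}\Big),\qquad E=(1-t)^2+\tfrac14t^2+\tfrac27.$$
The function $\phi$ is log-convex, so it lies above its tangent at any $u>0$, namely
$$\ell_u(t)=\phi(u)\Big[1+\Big(\frac54-\frac3{4u}\Big)(t-u)\Big].$$
By convexity, $m\le\ell_u$ holds on a bounded interval if it holds at the endpoints. In the following table, values of $m$ are rounded up and values of $\ell_u$ are rounded down.

| $[t_1,t_2]$ | $u$ | $m(t_1)$ | $\ell_u(t_1)$ | $m(t_2)$ | $\ell_u(t_2)$ |
|---|---|---|---|---|---|
| $[0,0.3]$ | 0.25 | 1.000 | 1.194 | 0.734 | 0.758 |
| $[0.3,0.5]$ | 0.4 | 0.734 | 0.748 | 0.659 | 0.660 |
| $[0.5,0.7]$ | 0.6 | 0.659 | 0.667 | 0.664 | 0.667 |
| $[0.7,1]$ | 0.8 | 0.664 | 0.668 | 0.732 | 0.733 |
| $[1,1.4]$ | 1.2 | 0.732 | 0.734 | 0.941 | 0.944 |
| $[1.4,1.8]$ | 1.6 | 0.941 | 0.941 | 1.275 | 1.290 |

On $[1.8,\infty)$ we have $m\le\ell_2$, because $\ell_2(1.8)>1.284$ and the slope of $\ell_2$ exceeds $1.36>\sqrt5/2$. This proves (4).

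Finally, $W$ has a positive lower bound on $Q$. Hence $\sup_\xi|\xi-\bar\zeta|/\sqrt{W(\xi)}$, being finite at $\zeta_0$, is finite everywhere and Lipschitz continuous in $\zeta$. $\square$

Given $s$ and a vector $x$ with $s^Tx>0$, let $\omega\in[0,\pi/2)$ be the angle between them and put
$$\zeta(x)=\frac{\|s\|}{\|x\|}e^{i\omega}\in Q.$$
This is the encoding used for scaled relative graphs [17]. We also use a rescaling of the potential of Byrd and Nocedal [5],
$$\psi(B)=\operatorname{tr}\big(\tfrac57B\big)-\ln\det\big(\tfrac57B\big)-n\ge0.$$
Rodomanov and Nesterov [16] use potentials of this kind to obtain local rates with unit steps.

**Lemma 3.** *For symmetric positive definite $H$, set $V(H,w)=e^{7\psi(H^{-1})/4}\|w\|$.*

*(a) We have $\max\{1,\|H\|,\|H^{-1}\|\}\,\|w\|\le4V(H,w)$.*

*(b) If $s=Hw$, $y^Ts>0$, and $H_+$ is given by (1), then*
$$V(H_+,w-y)^2\le\Theta(\zeta(y))\,V(H,w)^2.$$

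*Proof.* Put $B=H^{-1}$. Every eigenvalue $x$ of $\frac57B$ satisfies $|\ln x|\le x-\ln x\le1+\psi(B)$. This gives (a).

For (b), write $\zeta=\zeta(y)$ and $\xi=\zeta(w)$. Since $Bs=w$, the standard trace and determinant formulas for $B_+=H_+^{-1}$ read
$$\operatorname{tr}B_+-\operatorname{tr}B=\frac{\|y\|^2}{y^Ts}-\frac{\|w\|^2}{w^Ts}=\frac1{\operatorname{Re}\zeta}-\frac1{\operatorname{Re}\xi},$$
$$\frac{\det B_+}{\det B}=\frac{y^Ts}{w^Ts}=\frac{\operatorname{Re}\zeta/|\zeta|^2}{\operatorname{Re}\xi/|\xi|^2}.$$
Therefore $\exp\big(\frac72[\psi(B_+)-\psi(B)]\big)=W(\zeta)/W(\xi)$.

Split $w$ and $y$ into components parallel and orthogonal to $s$. The triangle inequality for the orthogonal components gives
$$\|w-y\|\le\|s\|\,\big|1/\xi-1/\bar\zeta\big|=\|w\|\,|\xi-\bar\zeta|/|\zeta|.$$
These two relations prove (b). $\square$

We turn to the update (2). For positive definite $H$ and $b=y^Ts>0$, define $\theta(H;y,s)\ge0$ by
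$$|s-Hy|_H^*=2\sqrt b\,\sinh\theta.$$
Since $s+H^Ty=(s-Hy)+2H_sy$, expanding the square gives
$$|s+H^Ty|_H^*=2\sqrt b\,\cosh\theta.\tag{5}$$
In Lemmas 4–6, $H$ is positive definite, $b>0$, and
$$r=s-Hy,\qquad u=s+H^Ty,\qquad d=u^Ty>0,\qquad\gamma=\theta(H;y,s).$$
Thus (2) reads $H_+=H+ru^T/d$.

**Lemma 4.** *The matrix $H_+$ is positive definite, and*
$$\frac{\det(H_+)_s}{\det H_s}=\Big(\frac{2b\cosh\gamma}d\Big)^2.\tag{6}$$
*If $s=Hw$, then $|w-y|_{H_+}\le2\sinh\gamma\,|w|_H$.*

*Proof.* We have $(H_+)_s=H_s+(ru^T+ur^T)/(2d)$ and $r^TH_s^{-1}u=(|u|_H^*)^2-2d$. The determinant formula for a rank-two modification therefore gives the ratio
$$\frac{(|u|_H^*)^4-(|u|_H^*)^2(|r|_H^*)^2}{4d^2},$$
which is (6). The modification has at most one negative eigenvalue, so $(H_+)_s$ has at least $n-1$ positive eigenvalues. Its determinant is positive, so it is positive definite.

Row and column operations show that
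$$\det\begin{pmatrix}S&r\\r^T&0\end{pmatrix}=-(\det S)\,r^TS^{-1}r$$
has the same value for $S=H_s$ and $S=(H_+)_s$. Hence $|r|^*_{H_+}=d\,|r|_H^*/(2b\cosh\gamma)$. If $s=Hw$, then $H_+(w-y)=r\,u^Tw/d$. Using $|x|_{H_+}\le|H_+x|^*_{H_+}$ and (5), we obtain
$$|w-y|_{H_+}\le\frac{|r|_H^*\,|u|_H^*\,|w|_H}{2b\cosh\gamma}=2\sinh\gamma\,|w|_H.\qquad\square$$

For positive definite $H$ and $G$, define
$$\Phi(H,G)=\ln\frac{\det(H+G^T)}{2^n\sqrt{\det H_s\det G_s}}.$$
For symmetric matrices this is the S-divergence [18]. Adding a skew-symmetric matrix to a symmetric positive definite one does not decrease the determinant. Thus $\det(H+G^T)\ge\det(H_s+G_s)$, and the concavity of $\ln\det$ gives $\Phi\ge0$. The next estimate holds for secant errors of any size.

**Lemma 5.** *If $G$ is positive definite and $\beta=\theta(G;y,s)$, then*
$$\Phi(H_+,G)\le\Phi(H,G)+\ln\cosh\beta-\ln\cosh(\gamma-\beta).\tag{7}$$

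*Proof.* Put $e=s-Gy$ and $h=(H^T+G)^{-1}e$, so that $u=(H^T+G)(h+y)$. Then
$$\frac{\det(H_++G^T)}{\det(H+G^T)}=1+\frac{(h+y)^Tr}d=\frac{2b+h^Tr}d.$$
By (6),
$$\Phi(H_+,G)-\Phi(H,G)=\ln\Big(1+\frac{h^Tr}{2b}\Big)-\ln\cosh\gamma.\tag{8}$$
This proves (7) when $e=0$.

Suppose $e\ne0$, and set $h'=h-\frac12G_s^{-1}e$ and $u'=s+G^Ty=e+2G_sy$. From $h^Te=|h|_H^2+|h|_G^2$ and $r=u'-(H+G^T)y$, we obtain
$$|h|_H^2+|h'|_G^2=b\sinh^2\beta,\qquad h^Tr=h'^Tu'+2b\sinh^2\beta.\tag{9}$$
Since $h\neq0$ and $|u'|_G^*=2\sqrt b\cosh\beta$, there is a real $\sigma$ with
$$h'^Tu'=2b\sinh\beta\cosh\beta\tanh\sigma.$$
Then $|h'|_G^2\ge b\sinh^2\beta\tanh^2\sigma$, and (9) gives
$$|h|_H\le\frac{\sqrt b\,\sinh\beta}{\cosh\sigma},\qquad h^Tr=\frac{2b\sinh\beta\,\sinh(\beta+\sigma)}{\cosh\sigma}.$$
But $h^Tr\le2\sqrt b\,\sinh\gamma\,|h|_H$, so $\sigma\le\gamma-\beta$. Consequently,
$$1+\frac{h^Tr}{2b}=\cosh\beta\,(\cosh\beta+\sinh\beta\tanh\sigma)\le\frac{\cosh\beta\cosh\gamma}{\cosh(\gamma-\beta)}.$$
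Substitution in (8) proves (7). $\square$

**Lemma 6.** *Let $G$ be positive definite and let $\rho=2\sinh2\bar\beta\in(0,1)$. Set $\mu=\coth\bar\beta\coth2\bar\beta$ and $V(H,w)=e^{\mu\Phi(H,G)}|w|_H$.*

*(a) We have $\max\{1,\|H\|,\|H^{-1}\|\}\,\|w\|\le L\,V(H,w)$, where $L$ depends only on $G$.*

*(b) If $s=Hw$ and $\theta(G;y,s)\le\bar\beta$, then $V(H_+,w-y)\le\rho\,V(H,w)$.*

*Proof.* Write $\Phi=\Phi(H,G)$. Apply Lemma 5 to the pair $(y,s)=(x,Gx)$ with $x\neq0$. Here $\beta=0$ and $\Phi(H_+,G)\ge0$, so $\cosh\gamma\le e^\Phi$. By (5),
$$|x|_H^2+|x|_G^2=u^Tx\le2e^\Phi|x|_H|x|_G.$$
Hence
$$|x|_G\le2e^\Phi|x|_H,\qquad|x|_H\le2e^\Phi|x|_G.\tag{10}$$
It follows that $|(G-H)x|_G^*\le2e^\Phi|(G-H)x|_H^*\le4e^{2\Phi}|x|_G$. Thus $\|H\|$ and $\|H^{-1}\|$ are $O(e^{2\Phi})$, and $\|w\|=O(e^\Phi|w|_H)$, with constants depending only on $G$. Since $\mu\ge\coth^22\bar\beta>5$, this proves (a).

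For (b), put $t=|\gamma-\theta(G;y,s)|$, so that $\gamma\le t+\bar\beta$. Lemmas 4 and 5 give
$$\frac{V(H_+,w-y)}{V(H,w)}\le2\sinh(t+\bar\beta)\Big(\frac{\cosh\bar\beta}{\cosh t}\Big)^\mu.$$
The logarithmic derivative of the right side is $\coth(t+\bar\beta)-\mu\tanh t$. It is decreasing and vanishes at $t=\bar\beta$. The maximum of the right side is therefore $2\sinh2\bar\beta=\rho$. $\square$

The super-linear part of Theorem 1 uses the following result.

**Theorem 3 (Byrd and Nocedal [5]; see [4, Theorem 4]).** *Let $B_k=H_k^{-1}$ be generated by (1) from a symmetric positive definite matrix, with $(y^k)^Ts^k>0$ for all $k$. Suppose that $\sum_k\|y^k-Ms^k\|/\|s^k\|<\infty$ for some symmetric positive definite $M$. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and $\|(B_k-M)s^k\|/\|s^k\|\to0$.*

*Proof of Theorems 1 and 2.* Let $V_k=V(H_k,w^k)$, with $V$ taken from Lemma 3 for Theorem 1 and from Lemma 6 for Theorem 2. In the first case put $\rho=0.995$. We begin by choosing $\delta\le\frac12$ so that
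$$D(z^k),D(z^{k+1})\in\lambda\tau\mathbb B\quad\Longrightarrow\quad(y^k)^Ts^k>0\ \text{ and }\ V_{k+1}\le\rho V_k.\tag{11}$$

For Theorem 1, relation (3) holds with $A=0$ and $\eta\le\frac12$. It gives
$$\operatorname{Re}\zeta(\hat y^k)=1+\frac{p^T\hat y^k}{\|\hat y^k\|^2}\ge1,\qquad|\zeta(\hat y^k)-1|=\frac{\|p\|}{\|\hat y^k\|}\le\frac12.$$
So $\zeta(\hat y^k)$ lies in the fixed compact set $K$. By Lemma 1, for small $\delta$ we have $(y^k)^Ts^k>0$ and $|1/\zeta(y^k)-1/\zeta(\hat y^k)|\le2\delta$. By Lemma 2, an absolute $\delta$ ensures $\Theta(\zeta(y^k))\le0.99<\rho^2$. Lemma 3 now gives (11).

For Theorem 2, take $g=\sqrt{1+\eta^2}$ and $G=gI+A/\lambda$. By (3), we have $s^k-G\hat y^k=p-(g-1)\hat y^k$ and $(\hat y^k)^Ts^k\ge\|\hat y^k\|^2$. Since $G_s\succeq gI$ and $p^T\hat y^k\ge0$, the number $\theta=\theta(G;\hat y^k,s^k)$ satisfies
$$\sinh^2\theta\le\frac{(g-1)^2+\eta^2}{4g}=\frac{g-1}2.$$
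Thus $\cosh2\theta\le g$, that is,
$$2\sinh2\theta\le2\eta.\tag{12}$$
With exact resolvents, Lemma 6 gives (11) with $\rho=2\eta$. In general, the pairs satisfying (3) with $\|s^k\|=1$ form a compact set on which the inner product is positive. The function $\theta(G;\cdot,\cdot)$ is continuous near this set and is unchanged when a pair is rescaled. For $\rho>2\eta$, a small $\delta$ therefore ensures $(y^k)^Ts^k>0$ and $2\sinh2\theta(G;y^k,s^k)\le\rho$. Again (11) follows.

We now prove (i). In both cases there is an $L\ge1$ with
$$V_0\le L\|w^0\|,\qquad\max\{1,\|H_k\|,\|H_k^{-1}\|\}\,\|w^k\|\le LV_k.\tag{13}$$
For Theorem 1, $L$ depends only on $H_0$. Put $R=\|z^0-\bar z\|$ and suppose $6L^2R\le\lambda\tau$. Since $\delta\le\frac12$, the norms of $w^k$ and $D(z^k)$ agree within a factor of 2. In particular, $V_0\le2LR$.

Assume that $V_k\le\rho^kV_0$. By (13), both $\|w^k\|$ and $\|s^k\|$ are at most $2L^2R\rho^k$. As $D$ is nonexpansive,
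$$\|D(z^k)\|\le4L^2R\rho^k,\qquad\|D(z^{k+1})\|\le6L^2R\rho^k.$$
Thus (11) applies, and by induction $V_k\le\rho^kV_0$ for all $k$. Proposition 1 and (A1) give
$$\|D(z^k)\|\le\|z^k-\bar z\|\le(1+\eta+\|A\|/\lambda)\|D(z^k)\|.\tag{14}$$
This proves (i), with $C=6L^2$ in Theorem 1 and $C=6L^2(1+\eta+\|A\|/\lambda)$ in Theorem 2.

To prove (ii), put $G_*=I+J/\lambda$. This matrix is positive definite because $J$ is monotone. By (A3),
$$z^k-\bar z=-G_*D(z^k)+O(\|D(z^k)\|^2).$$
Subtracting consecutive relations gives $s^k-G_*\hat y^k=O(\|w^k\|^2+\|s^k\|^2)$. By (13),
$$\|w^k\|^2+\|s^k\|^2\le(\|H_k^{-1}\|+\|H_k\|)\,\|w^k\|\,\|s^k\|\le2LV_k\|s^k\|.$$
Together with Lemma 1, this yields
$$\epsilon_k:=\frac{\|s^k-G_*y^k\|}{\|s^k\|}=O(\rho^k+\delta_k+\delta_{k+1}),$$
so $\sum_k\epsilon_k<\infty$.

For BFGS, Theorem 3 applies with $M=G_*^{-1}$. The matrices and their inverses are bounded, and
$$w^{k+1}=B_ks^k-y^k=o(\|s^k\|)=o(\|w^k\|).$$

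For the update (2), let $\gamma_k=\theta(H_k;y^k,s^k)$ and $\beta_k=\theta(G_*;y^k,s^k)=O(\epsilon_k)$. Summing (7) shows that $\Phi(H_k,G_*)$ is bounded and that $\gamma_k-\beta_k\to0$. By the proof of Lemma 6(a), the matrices and their inverses are bounded, and the norms $|\cdot|_{H_k}$ are uniformly equivalent. Since $\gamma_k\to0$, Lemma 4 gives $w^{k+1}=o(\|w^k\|)$.

In both cases, (14) yields Q-super-linear convergence of $\{z^k\}$. $\square$

## 4. Application to convex programming and examples

### 4.1. Strongly convex programs

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be closed, proper and strongly convex with modulus $1/\alpha$. Then $T=\partial f$ satisfies (A1) with $\tau=\infty$, $A=0$ and $\Psi=\nabla f^*$. Theorem 1 therefore gives global convergence of the BFGS iteration for $\lambda\ge2\alpha$, even when $f$ is nonsmooth or encodes constraints. For the update (2), a smaller parameter suffices.

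**Theorem 4.** *Let $f$ be as above, let $T=\partial f$, and suppose that $\lambda>\frac12(\sqrt5-1)\alpha$. Then*
$$\rho_0=\frac{\alpha}{\sqrt{\lambda(\lambda+\alpha)}}<1,$$
*and the conclusions of Theorem 2 hold for every starting point, with $\rho_0$ in place of $2\alpha/\lambda$.*

*Proof.* The inequality $\rho_0<1$ is equivalent to the assumption on $\lambda$. Strong monotonicity adds $\|p\|^2\le\eta\,p^T\hat y$ to (3), where $p=s-\hat y$. With $g=\sqrt{1+\eta}$, this inequality reads
$$\|s-g\hat y\|^2\le(g-1)^2\,\hat y^Ts.$$
Hence $\theta=\theta(gI;\hat y,s)$ satisfies $\sinh^2\theta\le(g-1)^2/(4g)$, or $e^{2\theta}\le g$. It follows that $2\sinh2\theta\le g-1/g=\rho_0$. The proof of Theorem 2 applies with $G=gI$ and this bound in place of (12). $\square$

### 4.2. Limits on the parameter and the rate

All three examples use exact resolvents.

**Example 1 (BFGS fails for $\lambda\le\sqrt3\,\alpha$).** Let $R_\omega$ denote rotation of the plane through the angle $\omega$, and let $T^{-1}=\alpha R_{\pi/2}$. This is the operator of a bilinear mini-max problem. Write $\eta=\tan\omega$, so that $D=-\cos\omega\,R_{-\omega}$. Choose
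$$z^0=-\binom1\eta,\qquad H_0=\begin{pmatrix}1&-\eta\\-\eta&1+2\eta^2\end{pmatrix}.$$
With $U=R_{\pi/2-\omega}$, we find
$$w^0=\binom10,\qquad s^0=\binom1{-\eta},\qquad y^0=R_{-2\omega}w^0,\qquad w^1=2\sin\omega\;Uw^0.$$
Since $(y^0)^Ts^0=(w^0)^Ts^0=1$, we have $\det H_1=\det H_0$. Moreover,
$$H_0U^Ty^0=(0,-1/\cos\omega)^T=U^Ts^0.$$
The symmetric $2\times2$ matrices $H_1$ and $UH_0U^T$ thus have the same determinant, and both map $y^0$ to $s^0$. As $(y^0)^Ts^0\ne0$, they are equal. The iteration commutes with rotations and scalings, so
$$z^k=\Big(\frac{2\alpha}{\sqrt{\lambda^2+\alpha^2}}\Big)^kU^kz^0.$$
This factor is exactly twice the one given by Rockafellar [14, Theorem 2] for the classical method. At $\lambda=\sqrt3\,\alpha$ the iterates cycle around a regular hexagon, and for smaller $\lambda$ they are unbounded.

In contrast, the update (2) converges on this problem for every $\lambda>0$. Indeed, Theorem 2 applies with $A=T^{-1}$, $\Psi=0$ and an arbitrarily small modulus.

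**Example 2 (Every secant update needs a lower bound on $\lambda$).** When $n=1$, the secant equation forces $H_{k+1}=s^k/y^k$. Four-cycles of the scalar secant method are known [1], and one occurs here. Take
$$\lambda=1,\qquad\alpha=2+\sqrt5,\qquad f(z)=|z|+\frac{z^2}{2\alpha}.$$
The mapping $D$ is odd, with $D(z)=-z$ on $[0,1]$ and $D(z)=-1-(z-1)/(1+\alpha)$ for $z\ge1$. Starting from $z^0=\sqrt5$ and $H_0=1$, we obtain
$$(z^1,H_1)=(1,\,1+\alpha),\qquad(z^2,H_2)=(-\alpha,\,2),\qquad(z^3,H_3)=(-1,\,1+\alpha).$$
By symmetry, the iterates cycle through $1,-\alpha,-1,\alpha$. Hence no secant update converges globally on all strongly convex programs at $\lambda/\alpha=\sqrt5-2\approx0.236$. Theorem 4 covers $\lambda/\alpha>\frac12(\sqrt5-1)\approx0.618$, and we leave the intermediate range open.

**Example 3 (The factor in Theorem 4 is asymptotically optimal).** Let $n=1$, $\lambda=1$ and $0<\epsilon<1$. Set
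$$q=\frac{\epsilon^2}{1+\epsilon},\qquad\kappa=\frac{1-q\epsilon}{1-\epsilon^2},\qquad\alpha=\kappa(1+\epsilon)-1=\epsilon+\frac{\epsilon^2}{1-\epsilon^2}.$$
Define
$$w^0=1,\qquad w^1=-\epsilon,\qquad z^0=-\frac\kappa{1+q},\qquad z^1=z^0+1+\alpha,$$
and $(z^{k+2},w^{k+2})=-q\,(z^k,w^k)$. Then $s^k=H_kw^k$ and $H_{k+1}=s^k/y^k$, where $H_k$ alternates between $1+\alpha$ and $\kappa$.

The residuals are ordered as
$$w^0>w^3>w^4>w^7>\dots>0>\dots>w^6>w^5>w^2>w^1.$$
The piecewise linear function through the origin and the points $(-w^k,z^k+w^k)$ has slopes alternating between $0$ and $\alpha$. Extended with slope $\alpha$, it equals $(\partial f)^{-1}$ for some $f$ that is strongly convex with modulus $1/\alpha$. For this $f$ we have $D(z^k)=w^k$.

Starting from $z^0$ and $H_0=1+\alpha$, every secant update therefore produces this sequence, whose R-linear factor is $\epsilon/\sqrt{1+\epsilon}$. The ratio of this factor to $\rho_0=\alpha/\sqrt{1+\alpha}$ tends to 1 as $\epsilon\to0$.
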